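# PRESCRIBING THE PARAMETER SEQUENCES FOR WHICH A SCHEME FOR EQUILIBRIUM AND FIXED POINT PROBLEMS CONVERGES STRONGLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Gu proved weak convergence of a Mann-type scheme with resolvent parameters $r_n$ and a Lipschitzian error. For a given problem in a separable Hilbert space, we study the set of sequences $(r_n)$, bounded away from $0$ and $\infty$, for which the convergence is always strong. This set is a $G_\delta$ and is stable under square-summable perturbations. Conversely, if $1/2<\theta\le1$, every $G_\delta$ set occurs that is stable under perturbations whose weighted partial sums are $O(n^\theta)$ along the powers of $2$. For $\theta\le 1/2$ this is false. We also show that a monotone sequence and its limit $\rho>0$ give strong convergence for the same problems if and only if $\sum(r_n-\rho)^2<\infty$.

*Mathematics Subject Classification.* 47H09; 47H10; 47J25.

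*Key words and phrases.* Weak and strong convergence; resolvent parameter; equilibrium problem; counterexample.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $T\colon K\to K$ is nonexpansive. For a bifunction $F\colon K\times K\to\mathbb R$, put
$$EP(F)=\{x\in K: F(x,y)\ge0\ \text{ for all } y\in K\}.$$
We call $(T,F)$ a *problem* if $F$ satisfies (A1)–(A4) below and $\Omega=\operatorname{Fix}(T)\cap EP(F)$ is nonempty.

Tada and Takahashi [13] approximated a point of $\Omega$ by combining Mann's iteration with the resolvent of $F$. He and Gu [10, Algorithm 1.2] added an error term.

**Algorithm 1.1.** Given $x_1\in H$, define $u_n\in K$ and $x_{n+1}$ by
$$
\begin{aligned}
&F(u_n,y)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in K,\\
&x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(Tu_n-\lambda_{n+1}\mu G(Tu_n)\big).
\end{aligned}
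$$
Here $G$ is Lipschitzian, $\mu>0$, $\lambda_n\in[0,1]$, $\sum\lambda_n<\infty$, $\inf r_n>0$, and $\eta\le\alpha_n\le1-\eta$ for some $\eta>0$. We allow $G\colon K\to H$, whereas [10] takes $G\colon K\to K$. Our examples have $K=H$.

He and Gu showed that $(x_n)$ converges weakly to a point of $\Omega$, and that it converges strongly exactly when $\liminf d(x_n,\Omega)=0$. This criterion refers to the iterates. We ask what form it can take as a condition on the parameters $r_n$.

Failure of strong convergence is known from the examples of Genel and Lindenstrauss [7], Güler [9], Hundal [11], and Bauschke, Matoušková and Reich [1]. Recent examples treat Cesàro means [2], the Douglas–Rachford algorithm [5] and FISTA [3]. The last of these fails for every nonnegative momentum sequence. In the positive direction, comparison theorems transfer convergence from one scheme to another; see [12]. We know of no earlier example in which the set of successful parameter sequences is prescribed. Such an example must also converge, from every starting point, for every sequence in the set.

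Fix $(\alpha_n)$ once and for all, and put
$$\beta_n=1-\alpha_n,\qquad t_n=\sum_{i<n}\beta_i,\qquad \Delta_n(r,s)=\sum_{i<n}\beta_i(r_i-s_i).$$
Let $\mathcal R$ be the set of sequences $r=(r_n)$ with $0<\inf r_n\le\sup r_n<\infty$, with the topology of termwise convergence. Let $\mathcal S(T,F)$ consist of those $r\in\mathcal R$ for which Algorithm 1.1 converges strongly for every $x_1$ and every admissible error term.

When $H$ is separable, the criterion of He and Gu implies that $\mathcal S(T,F)$ is a $G_\delta$ set. We prove the following.

1. Let $1/2<\theta\le1$. Every $G_\delta$ set that is invariant under the relation $\Delta_{2^k}(r,s)=O(2^{k\theta})$ equals $\mathcal S(T,F)$ for some problem. This fails for $\theta\le1/2$ (Theorem 3.2).
2. Among sets that depend only on the asymptotic behaviour of the weighted averages of $r$, exactly the $G_\delta$ sets occur in separable spaces (Corollary 3.3).
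3. A monotone $r\in\mathcal R$ is interchangeable with its limit $\rho$ for all problems if and only if $\sum(r_n-\rho)^2<\infty$ (Theorem 3.4).

*Remark 1.1.* The construction uses a slowing shift along a curve of unit vectors. This device goes back to [7] and is also used in [2]. We let it serve as a clock while Gaussian coordinates record sums of the parameters, much as a pointer does in von Neumann's model of measurement.

## 2. Preliminaries

The assumptions on $F$ are the usual ones. For all $x,y,z\in K$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([6]; [10, (3.8)]). *The first line of Algorithm 1.1 has a unique solution $u_n=J_{r_n}x_n$. For $a>0$, the mapping $J_a$ is firmly nonexpansive with fixed point set $EP(F)$, and*
$$\|J_ax-J_{a'}x\|\le\frac{|a-a'|}{a}\|x-J_ax\|\qquad(a'>0).$$

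Put $V_n^r=\alpha_nI+\beta_nTJ_{r_n}$. These mappings are nonexpansive. An *$r$-orbit* is a sequence $(x_n)_{n\ge N}$, for some $N\ge1$, with $x_{n+1}=V_n^rx_n$. For an orbit and $x^*\in\Omega$, firm nonexpansiveness gives
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\beta_n\|x_n-u_n\|^2-\alpha_n\beta_n\|x_n-Tu_n\|^2.\tag{2.1}$$

**Lemma 2.2** ([10, Theorems 3.2 and 3.3]). *For $r\in\mathcal R$, every $r$-orbit converges weakly to a point of $\Omega$. It converges strongly if and only if $\inf_n d(x_n,\Omega)=0$.*

**Lemma 2.3** (Kirszbraun–Valentine; see [8]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

Let $\mathbb P$ be the standard Gaussian product measure on $\mathbb R^{\mathbb N}$, and let $Y=L^2(\mathbb P)$. For $q\in\ell^2$ and $\varphi\in Y$, set
$$\Phi(q)(y)=\exp\Big(\tfrac12\sum_kq(k)y_k-\tfrac14\|q\|^2\Big),\qquad (U(q)\varphi)(y)=\Phi(q)(y)\,\varphi(y-q).$$

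**Lemma 2.4** (Cameron–Martin; see [4]). *The measure $\Phi(q)^2\,d\mathbb P$ is the law of $q+y$ under $\mathbb P$. The operators $U(q)$ form a strongly continuous group of orthogonal operators, and*
$$U(q)\Phi(q')=\Phi(q+q'),\qquad\langle\Phi(q),\Phi(q')\rangle=e^{-\|q-q'\|^2/8}.$$

By the last formula, the curve $\xi\mapsto\Phi(q+\xi h)$ is smooth. Its first and second derivatives have norms at most $\|h\|$ and $\|h\|^2$.

The next lemma is the standard almost-orbit argument; compare [12].

**Lemma 2.5.** *For $r\in\mathcal R$ the following are equivalent:*

(a) *$r\in\mathcal S(T,F)$;*

(b) *every $r$-orbit converges strongly;*

(c) *every sequence with $\sum_n\|x_{n+1}-V_n^rx_n\|<\infty$ converges strongly.*

*Proof.* A constant $G$ and a single nonzero $\lambda_N$ place $x_N$ at any desired point, so (a) implies (b).

A sequence as in (c) stays within $\sum_{n\ge N}\|x_{n+1}-V_n^rx_n\|$ of the orbit through $x_N$. Under (b) it is therefore Cauchy, which gives (c).

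Finally, let $G$ be $L$-Lipschitzian and $x^*\in\Omega$. The iterates of Algorithm 1.1 satisfy
$$\|x_{n+1}-x^*\|\le(1+\mu L\lambda_{n+1})\|x_n-x^*\|+\mu\lambda_{n+1}\|Gx^*\|.$$
They are thus bounded, so the errors are summable. Hence (c) implies (a). ∎

**Lemma 2.6.** *Let $(T,F)$ be a problem.*

(i) *If $H$ is separable, then $\mathcal S(T,F)$ is a $G_\delta$ subset of $\mathcal R$.*

(ii) *If $r\in\mathcal R\setminus\mathcal S(T,F)$, there is a nonnegative $(e_n)\in\ell^2$ such that no $s\in\mathcal R$ with $\sum|r_n-s_n|e_n<\infty$ belongs to $\mathcal S(T,F)$.*

(iii) *If $r,s\in\mathcal R$ and $r-s\in\ell^2$, then $r\in\mathcal S(T,F)$ if and only if $s\in\mathcal S(T,F)$.*

*Proof.* (i) Fix $N$ and $x_N$. By Lemma 2.1, each term of the $r$-orbit is continuous in $r$. So the condition $\inf_nd(x_n,\Omega)=0$ defines a $G_\delta$ set of sequences $r$. This infimum is $1$-Lipschitz in $x_N$. By Lemmas 2.2 and 2.5, $\mathcal S(T,F)$ is the intersection of these sets over all $N$ and a countable dense set of points $x_N$.

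(ii) Take an $r$-orbit $(x_n)_{n\ge N}$ that does not converge strongly. Put $e_n=\|x_n-u_n\|$ for $n\ge N$, and $e_n=0$ otherwise. Then $(e_n)\in\ell^2$ by (2.1), and
$$\|x_{n+1}-V_n^sx_n\|\le|r_n-s_n|\,e_n/r_n.$$
So condition (c) of Lemma 2.5 fails for $s$.

(iii) This follows from (ii) and the Cauchy–Schwarz inequality. ∎

We call $(T,F)$ a *skew problem* if $K=H$ is separable, $\operatorname{Fix}(T)=\{0\}$, and
$$F(x,y)=\langle Ax,y-x\rangle$$
for a linear operator $A$ with $A^*=-A$ and $\|A\|\le1$. Then (A1)–(A4) hold, $\Omega=\{0\}$, and $J_\xi=(I+\xi A)^{-1}$. The last formula defines a firmly nonexpansive operator for every real $\xi$.

## 3. Main results

All our examples come from the following construction. The weight $w$ and the number $\rho$ are needed only for Theorem 3.4. On a first reading one may take $w\equiv1$ and $\rho=0$.

**Theorem 3.1.** *Let $\rho\ge0$, and let $w\colon[0,\infty)\to(0,1]$ be nonincreasing with $w(2t)\ge w(t)/2$. For integers $2\le n_1<n_2<\cdots$, put*
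$$\tau_k=t_{n_k},\qquad W_k=\int_0^{\tau_k}w^2,\qquad R_k(r)=\sum_{i<n_k}\beta_iw(t_i)(r_i-\rho),$$
$$\mathcal R_b=\{r\in\mathcal R:|r_n-\rho|\le b\,w(t_n)\text{ for all }n\}.$$
*Let $\varepsilon_k>0$ satisfy $\sum\varepsilon_k<\infty$ and $\inf\varepsilon_k^2\sqrt{W_k}>0$. Let $D$ be a nonempty compact subset of some $\mathcal R_{b_0}$. Then there is a skew problem $(T,F)$ with the following properties.*

(i) *There is a unit vector $x_1$ whose $r$-orbit satisfies $\inf\|x_n\|\ge1/2$ for every $r\in D$.*

(ii) *If $s\in\bigcup_b\mathcal R_b$ and $s\notin\mathcal S(T,F)$, then*
$$R_k(s)-R_k(r)=O\big(\varepsilon_k^{-2}\sqrt{W_k}\big)\quad\text{for some }r\in D.\tag{3.1}$$

*Proof.* **First, we construct $T$ and $F$.** Put
$$\kappa_k=(\varepsilon_k/W_k)^{1/2},\qquad a_k=\kappa_kw(\tau_k),\qquad \ell_k=1/(\varepsilon_ka_k).$$
Then $\kappa_k=O(\varepsilon_k^{5/2})$. Discarding finitely many $k$ does not affect (3.1). So we may assume that $\kappa_k\le\varepsilon_k^2$ and $\sum\varepsilon_k\le\varepsilon_*$. The number $\varepsilon_*\le1/4$ will be chosen later and depends only on $b_0,\rho,\eta$.

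For $t\ge0$ define
$$v_k(t)=\kappa_kw(\min\{t,\tau_k\})\,1_{[0,\tau_k+\ell_k)}(t),\qquad v=\sup_kv_k,\qquad p(t)=\int_0^tv.$$
The function $v$ is nonincreasing, $0<v\le1$, and
$$\int_0^\infty v_k^2=\varepsilon_k+a_k/\varepsilon_k\le2\varepsilon_k.\tag{3.2}$$
Since $p(\tau_k+\ell_k)\ge1/\varepsilon_k$, the function $p$ is a concave increasing bijection of $[0,\infty)$. Write $t^+=p^{-1}(p(t)+1)$.

Split $\varepsilon_kv_k$ into the two parts
$$h_k=\varepsilon_k\kappa_kw\,1_{[0,\tau_k)},\qquad\gamma_k=\ell_k^{-1}1_{[\tau_k,\tau_k+\ell_k)}.$$
Then $\sum_k(h_k+\gamma_k)\le v$. In particular, $h(t)=(h_k(t))_k$ lies in $\ell^2$ and $\|h(t)\|\le v(t)$. Set
$$Q_k(r)=\sum_i\beta_i(r_i-\rho)h_k(t_i)=\varepsilon_k\kappa_kR_k(r),$$
$$B_k=\{y\in\mathbb R^{\mathbb N}:\text{no }r\in D\text{ satisfies }|y_j-Q_j(r)|\le\varepsilon_j^{-1/2}\text{ for all }j\le k\}.$$
The sets $B_k$ increase with $k$, and they are open because $D$ is compact. Let $B=\bigcup B_k$. Compactness also gives
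$$y\notin B\iff\text{some }r\in D\text{ satisfies }|y_k-Q_k(r)|\le\varepsilon_k^{-1/2}\text{ for all }k.\tag{3.3}$$
The function $\Gamma_t=\sum_k\gamma_k(t)1_{B_k}$ takes values in $[0,v(t)]$. It depends only on the coordinates $y_k$ with $\tau_k\le t$.

Let $H=L^2([0,\infty);Y)$. For $\xi\in\mathbb R$, define linear operators on $H$ by
$$(U_\xi x)(z)=U\big(\xi h(p^{-1}(z))\big)x(z),\qquad(\Gamma x)(z)=\Gamma_{p^{-1}(z)}\,x(z),\qquad A=\tfrac12(U_{-1}-U_1).$$
The $U_\xi$ form a group of orthogonal operators, so $A^*=-A$ and $\|A\|\le1$. This defines $F$. Also $0\le\Gamma\le I$, so $I-\Gamma$ is firmly nonexpansive.

Fix a smooth $\chi\ge0$ with $\int\chi^2=1$ that is supported in $[0,1]$, symmetric about $1/2$, and nondecreasing on $[0,1/2]$. Put $c_t=\chi(\cdot-p(t))$. A *packet with clock $t\ge0$* is a vector
$$[t,q,m]=c_t\otimes m\Phi(q)\in H,$$
where $q\in\ell^2$ and $m\colon\mathbb R^{\mathbb N}\to[0,1]$ is a Borel function of the coordinates $y_k$ with $\tau_k\le t$. Packets have norm at most $1$, and multiplying one by a number in $[0,1]$ gives another. Let $Z$ be the closed convex hull of all packets.

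The superlevel sets of $\chi$ are concentric intervals. Hence $\langle c_t,c_{t'}\rangle$ is a nonincreasing function of $|p(t)-p(t')|$. Concavity of $p$ then gives $\langle c_{t+1},c_{t'+1}\rangle\ge\langle c_t,c_{t'}\rangle$. Since $\langle m\Phi(q),m'\Phi(q')\rangle\ge0$, the rule
$$[t,q,m]\mapsto[t+1,q,m]$$
preserves norms and does not decrease inner products. It is therefore well defined and nonexpansive.

Extend this rule by Lemma 2.3 and compose with the metric projection onto $Z$. We obtain a nonexpansive $S\colon H\to Z$ that obeys the same rule on packets. In particular, $S0=0$. Define
$$T=S(I-\Gamma)J_{-\rho}.$$
Then $T$ is nonexpansive and $T0=0$.

**Second, we apply one step of the scheme to a packet.** Let $r\in\mathcal R_b$ and $X=[t,q,m]$. Below, $C$ denotes constants that depend only on $b,\rho,\eta$ and the fixed function $\chi$.

On the support of $c_t$ we have $p^{-1}(z)\in[t,t^+]$. There the vector $h(p^{-1}(z))$ has norm at most $v(t)$, and it vanishes in the coordinates on which $m$ depends. Hence
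$$(U_\xi X)(z)=c_t(z)\,m\,\Phi\big(q+\xi h(p^{-1}(z))\big),\tag{3.4}$$
and the second derivative of $\xi\mapsto U_\xi X$ has norm at most $v(t)^2$. By Taylor's formula, the vector
$$(I+\xi A)U_\xi X-X=U_\xi X-X+\tfrac\xi2(U_{\xi-1}X-U_{\xi+1}X)$$
has norm at most $Cv(t)^2$ for $|\xi|\le\rho+b$. Thus $\|J_\xi X-U_\xi X\|\le Cv(t)^2$. The operators $J_\xi$ and $U_{\xi'}$ commute and have norm at most $1$, so
$$\|J_{-\rho}J_{r_n}X-U_{r_n-\rho}X\|\le Cv(t)^2.$$

Put $f_k=\ell_k^{-1}(1_{[0,\tau_k)}+1_{[0,\tau_k+\ell_k)})$ and
$$o_1(t)=\sum_k\big(h_k(t)-h_k(t^+)\big),\qquad o_2(t)=\sum_k\big(f_k(t)-f_k(t^+)\big).$$
For $t'\in[t,t^+]$ we have $\|h(t')-h(t)\|\le o_1(t)$ and $|\Gamma_{t'}-\Gamma_t|\le o_2(t)$. Replace $p^{-1}(z)$ by $t$ in (3.4) and in $\Gamma$, and then apply $S$. This gives
$$\big\|TJ_{r_n}X-[t+1,\,q+(r_n-\rho)h(t),\,m(1-\Gamma_t)]\big\|\le Cv(t)^2+|r_n-\rho|o_1(t)+o_2(t).$$

To treat the Mann average, consider for $0\le\xi\le1$ the curve
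$$\psi(\xi)=\chi\big(\cdot-(1-\xi)p(t)-\xi p(t+1)\big)\otimes m(1-\xi\Gamma_t)\Phi\big(q+\xi(r_n-\rho)h(t)\big).$$
It joins $X$ to the packet in the preceding estimate, and $\|\psi''\|\le Cv(t)^2$. So $\alpha_n\psi(0)+\beta_n\psi(1)$ is within $Cv(t)^2$ of $\psi(\beta_n)$. Moreover,
$$|p(t+\beta_n)-\alpha_np(t)-\beta_np(t+1)|\le v(t)-v(t+1).$$
Consequently,
$$
\begin{aligned}
&\big\|V_n^rX-[t+\beta_n,\ q+\beta_n(r_n-\rho)h(t),\ m(1-\beta_n\Gamma_t)]\big\|\\
&\qquad\le C\big(v(t)^2+v(t)-v(t+1)+|r_n-\rho|o_1(t)+o_2(t)\big).
\end{aligned}\tag{3.5}
$$

**Third, we sum these errors.** Start at any index $N$ from any packet $X_N=[\zeta_N,q_N,m_N]$. Define packets $X_n=[\zeta_n,q_n,m_n]$ by
$$\zeta_{n+1}=\zeta_n+\beta_n,\qquad q_{n+1}=q_n+\beta_n(r_n-\rho)h(\zeta_n),\qquad m_{n+1}=m_n(1-\beta_n\Gamma_{\zeta_n}).\tag{3.6}$$
Thus $\zeta_n=t_n+\sigma$ for some real $\sigma$. Let
$$\epsilon(t)=\sum_{k:\ \tau_k+\ell_k>t}\varepsilon_k,$$
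which tends to $0$ as $t\to\infty$. We claim that the $r$-orbit $(x_n)$ with $x_N=X_N$ satisfies
$$\sup_{n\ge N}\|x_n-X_n\|\le C\epsilon(\zeta_N),\tag{3.7}$$
with $C$ independent of $N$ and $X_N$.

By nonexpansiveness, it suffices to sum the right side of (3.5) at $t=\zeta_n$ over $n\ge N$. Only indices $k$ with $\tau_k+\ell_k>\zeta_N$ contribute. Monotonicity of $v$, the bound $\beta_n\ge\eta$ and (3.2) give
$$\sum_{n\ge N}\big(v(\zeta_n)^2+v(\zeta_n)-v(\zeta_n+1)\big)\le Cv(\zeta_N)+C\int_{\zeta_N}^\infty v^2\le C\epsilon(\zeta_N).$$

For the other terms we use the following inequality, valid for every nonincreasing $f\ge0$:
$$\sum_{n\ge N}v(\zeta_n)\big(f(\zeta_n)-f(\zeta_n^+)\big)\le(1+1/\eta)f(\zeta_N).\tag{3.8}$$
By decomposing $f$ into superlevel sets, it is enough to prove this for the indicator of $[0,u)$ or $[0,u]$. A nonzero term then requires $p(u)-1\le p(\zeta_n)\le p(u)$. The indices satisfying these bounds are consecutive. The first contributes at most $1$, and each later one at most $(p(\zeta_n)-p(\zeta_{n-1}))/\eta$. This proves (3.8).

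Where $f_k\neq0$ we have $v\ge a_k$. So by (3.8), the index $k$ contributes at most $Cf_k(0)/a_k\le C\varepsilon_k$ to $\sum_no_2(\zeta_n)$.

Next consider the contribution of $k$ to $\sum_n|r_n-\rho|o_1(\zeta_n)$. Only $n$ with $\zeta_n<\tau_k$ matter, and for these $v(\zeta_n)\ge\kappa_kw(\zeta_n)$. There are two kinds of terms.

- If $t_n\ge\sigma$, then $\zeta_n\le2t_n$. Hence $|r_n-\rho|\le2bw(\zeta_n)\le2bv(\zeta_n)/\kappa_k$. By (3.8), these terms total at most $Ch_k(0)/\kappa_k\le C\varepsilon_k$.
- If $t_n<\sigma$, then $\sigma\le\zeta_N\le\zeta_n<2\sigma$. Hence $|r_n-\rho|\le b\le2bv(\zeta_n)/(\kappa_kw(\sigma))$. By (3.8), these terms total at most $Ch_k(\sigma)/(\kappa_kw(\sigma))\le C\varepsilon_k$.

Summing over $k$ proves (3.7).

**Fourth, we compute $\lim\|X_n\|$.** Once $\zeta_n\ge\tau_k$, the coordinate $q_n(k)$ is constant. Call its value $q_\infty(k)$, so that $q_\infty\in\mathbb R^{\mathbb N}$. The function $m_n$ depends only on coordinates that are already constant. By Lemma 2.4,
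$$\|X_n\|^2=\int m_n(q_\infty+y)^2\,d\mathbb P(y).$$

Outside $B$ we have $m_n=m_N$. A point of $B$ lies in $B_k$ for all large $k$, and
$$\sum_n\beta_n\gamma_k(\zeta_n)\ge(\ell_k-1)/\ell_k\ge1/2\qquad\text{when }\tau_k\ge\zeta_N.$$
So on $B$ the series $\sum_n\beta_n\Gamma_{\zeta_n}$ diverges, and $m_n\to0$. Therefore $\|X_n\|^2$ decreases to
$$\int_{\{y:\ q_\infty+y\notin B\}}m_N(q_\infty+y)^2\,d\mathbb P(y).\tag{3.9}$$

Take $r\in D$, $N=1$ and $X_1=[0,0,1]$. Then $q_\infty(k)=Q_k(r)$. Chebyshev's inequality gives $\mathbb P(|y_k|>\varepsilon_k^{-1/2})\le\varepsilon_k$. By (3.3), the integral (3.9) is at least $1-\sum\varepsilon_k\ge3/4$. Choose $\varepsilon_*$ so that the bound (3.7), for $b=b_0$, is at most $1/4$. This proves (i).

Now suppose that $s\in\mathcal R_b$ does not satisfy (3.1). Run (3.6) with $s$ from any packet and any index. Since $h_k$ is nonincreasing,
$$\sum_{i\ge N}|h_k(t_i+\sigma)-h_k(t_i)|\le(1+|\sigma|/\eta)h_k(0).$$
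Hence $q_\infty(k)-Q_k(s)$ is bounded in $k$. By the Borel–Cantelli lemma, $y_k=O(\varepsilon_k^{-1/2})$ almost surely. If (3.9) were positive, (3.3) would give $r\in D$ with
$$Q_k(s)-Q_k(r)=O(\varepsilon_k^{-1/2}).$$
Dividing by $\varepsilon_k\kappa_k$ yields (3.1), a contradiction. Thus $X_n\to0$. By (3.7), every $s$-orbit $(x_n')$ that starts from a packet with clock at least $j$ satisfies
$$\lim_n\|x_n'\|\le C\epsilon(j).\tag{3.10}$$

**Finally, we pass from packets to arbitrary starting points.** Let $(x_n)$ be any sequence with $\|x_n\|\to\delta$ and $x_n-Tx_n\to0$. All four terms in
$$\|Tx_n\|\le\|(I-\Gamma)J_{-\rho}x_n\|\le\|J_{-\rho}x_n\|\le\|x_n\|$$
tend to $\delta$. The linear operators $J_{-\rho}$ and $I-\Gamma$ are firmly nonexpansive, so $(I-\Gamma)J_{-\rho}x_n-x_n\to0$. It follows that $Sx_n-x_n\to0$.

Since $Sx_n\in Z$, we have $\delta\le1$ and $\sup_X\langle Sx_n,X\rangle\ge\|Sx_n\|^2$, where $X$ ranges over the packets. Choose packets $P_n$ with $\liminf\langle x_n,P_n\rangle\ge\delta^2$. Then
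$$\limsup_n\|x_n-\delta^2P_n\|^2\le\delta^2-\delta^4.$$
For each fixed $j$, the vector $S^j(\delta^2P_n)$ is a packet with clock at least $j$, and $S^jx_n-x_n\to0$. Therefore
$$\limsup_n\|x_n-S^j(\delta^2P_n)\|\le\sqrt{\delta^2-\delta^4}.\tag{3.11}$$

Apply this first to a constant sequence $x_n=x\in\operatorname{Fix}(T)$. Packets with clock at least $j$ vanish on $[0,p(j)]$. Letting $j\to\infty$ gives $\delta^2\le\delta^2-\delta^4$, so $x=0$. Thus $(T,F)$ is a skew problem.

Next let $(x_n)$ be any $s$-orbit, where $s\in\mathcal R_b$ does not satisfy (3.1). By (2.1), $\|x_n\|$ has a limit $\delta$ and $x_n-Tx_n\to0$. Compare $(x_n)$ with the $s$-orbit that starts at index $N$ from $S^j(\delta^2P_N)$. Nonexpansiveness and (3.10) give
$$\delta\le\|x_N-S^j(\delta^2P_N)\|+C\epsilon(j).$$
Let $N\to\infty$ and then $j\to\infty$. By (3.11), $\delta\le\sqrt{\delta^2-\delta^4}$, so $\delta=0$. Lemma 2.5 gives $s\in\mathcal S(T,F)$, which proves (ii). ∎

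**Theorem 3.2.** *Let $2\le n_1<n_2<\cdots$ be integers and let $0<g_k\le n_k$. For $r,s\in\mathcal R$, write $r\sim s$ if $\Delta_{n_k}(r,s)=O(g_k)$. Call a subset of $\mathcal R$ invariant if it is a union of classes of $\sim$.*

(a) *If $\sum_k(\sqrt{n_k}/g_k)^{1/2}<\infty$, then every invariant $G_\delta$ set $\mathcal E$ equals $\mathcal S(T,F)$ for some skew problem. For each $r\in\mathcal R\setminus\mathcal E$, strong convergence fails from some $x_1$ even with $\lambda_n\equiv0$.*

(b) *If $\sqrt{n_k}/g_k\not\to0$, then some invariant $G_\delta$ set is not of the form $\mathcal S(T,F)$ for any problem.*

*In particular, for $n_k=2^k$ and $g_k=n_k^\theta$ with $\theta\le1$, all invariant $G_\delta$ sets occur if and only if $\theta>1/2$.*

*Proof.* (a) If $\mathcal E=\mathcal R$, take $T=0$ and $A=0$. Otherwise, note that $\mathcal R$ is the union of the compact cubes $[1/j,j]^{\mathbb N}$. So $\mathcal R\setminus\mathcal E$ is a countable union of nonempty compact sets $D_i$, each contained in a cube.

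Apply Theorem 3.1 to $D_i$ with $w\equiv1$, $\rho=0$ and $\varepsilon_k=(\sqrt{n_k}/g_k)^{1/2}$. Here $\eta n_k/2\le W_k\le n_k$, so the hypotheses hold and (3.1) says that $s\sim r$. We obtain mappings $T_i,A_i$ on spaces $H_i$. Put
$$H=\bigoplus H_i,\qquad T=\bigoplus T_i,\qquad A=\bigoplus A_i.$$
This is a skew problem.

If $r\in D_i$, Theorem 3.1(i) gives an $r$-orbit in $H_i$, starting at index $1$, that does not converge strongly.

If $s\in\mathcal E$, then by invariance $s$ is not equivalent to any member of any $D_i$. By Theorem 3.1(ii), each component of an $s$-orbit tends to $0$. The norms of the components are nonincreasing, so the orbit tends to $0$ by dominated convergence. Hence $s\in\mathcal S(T,F)$.

(b) Let $\mathcal B$ be the class of the constant sequence $1$. It is an $F_\sigma$ set, so its complement is an invariant $G_\delta$. Suppose that this complement equals $\mathcal S(T,F)$. Take $(e_n)$ from Lemma 2.6(ii) for $r\equiv1$.

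Along some subsequence we have $g_k=O(\sqrt{n_k})$. Among the corresponding $n_k$, choose integers $N_j$ with
$$N_{j+1}\ge2N_j,\qquad N_j\ge j^2,\qquad\sum_{n\ge N_j/2}e_n^2\le4^{-j}.$$
Put $s_n=1+j/\sqrt{N_j}$ for $N_j/2\le n<N_j$, and $s_n=1$ otherwise. Then $s\in\mathcal R$ and $\sum|s_n-1|e_n\le\sum j2^{-j}<\infty$. So $s\notin\mathcal S(T,F)$, that is, $s\in\mathcal B$. But $\Delta_{N_j}(s,1)\ge\eta j\sqrt{N_j}/4$, so $s\notin\mathcal B$. This is a contradiction. ∎

For $n\ge2$, write $\bar r_n=t_n^{-1}\sum_{i<n}\beta_ir_i$. When $\alpha_n$ is constant, these are the ordinary averages of $r$.

**Corollary 3.3.** *Let $5/6<\theta<1$, and let $\mathcal E\subset\mathcal R$ be invariant under the relation $\Delta_n(r,s)=O(n^\theta)$. Then $\mathcal E=\mathcal S(T,F)$ for some problem in a separable space if and only if $\mathcal E$ is a $G_\delta$. This applies, in particular, to every set invariant under the relation $\bar r_n-\bar s_n\to0$.*

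*Proof.* Necessity is Lemma 2.6(i). For sufficiency, take $n_k=(k+1)^6$ and $g_k=n_k^\theta$. Since $n_{k+1}-n_k=O(n_k^{5/6})$, the relation $r\sim s$ implies $\Delta_n(r,s)=O(n^\theta)$. Also $(\sqrt{n_k}/g_k)^{1/2}=(k+1)^{3/2-3\theta}$ is summable. Theorem 3.2(a) applies. ∎

*Remark 3.1.* Let $r_n=\frac32+\sin\log\log(n+2)$. Then $r_{n+1}-r_n\to0$ and $\bar r_n-r_n\to0$. The set
$$\mathcal E=\{s\in\mathcal R:\ \liminf\bar s_n\le1,\ \limsup\bar s_n\ge2\}$$
gives a problem for which $r$ guarantees strong convergence, although no convergent sequence in $\mathcal R$ does. The set $\{s\in\mathcal R:\Delta_n(r,s)\ne O(n^{9/10})\}$ gives a problem for which every convergent sequence in $\mathcal R$ guarantees strong convergence, although $r$ does not.

The last theorem shows that Lemma 2.6(iii) is exact for a monotone sequence and its limit.

**Theorem 3.4.** *Let $r\in\mathcal R$ be monotone with limit $\rho$, and identify $\rho$ with the constant sequence. The following are equivalent:*

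(a) *$\sum(r_n-\rho)^2<\infty$;*

(b) *for every problem, $\rho\in\mathcal S(T,F)$ implies $r\in\mathcal S(T,F)$;*

(c) *for every problem, $r\in\mathcal S(T,F)$ implies $\rho\in\mathcal S(T,F)$.*

*Proof.* Lemma 2.6(iii) shows that (a) implies (b) and (c).

Suppose that (a) fails. Put $b_0=|r_1-\rho|>0$, and let $d(t)=|r_n-\rho|/b_0$ for $t\in[t_n,t_{n+1})$. Then $d$ is nonincreasing and $\int_0^\infty d^2=\infty$. Define
$$w(0)=1,\qquad w(t)=\frac1t\int_0^td\quad(t>0).$$
The function $w$ is nonincreasing, $d\le w\le1$, and $w(2t)\ge w(t)/2$. Both $r$ and $\rho$ belong to $\mathcal R_{b_0}$.

Choose $n_k$ with $W_k\ge32^k$, and let $\varepsilon_k=2^{-k}$. Then $\varepsilon_k^2\sqrt{W_k}\to\infty$, so $\varepsilon_k^{-2}\sqrt{W_k}=o(W_k)$. The numbers $r_i-\rho$ all have the same sign. Together with Hardy's inequality, this gives
$$|R_k(r)-R_k(\rho)|\ge b_0\int_0^{\tau_k}d^2\ge\frac{b_0}4W_k.$$
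Thus (3.1) fails for this pair of sequences. Theorem 3.1 with $D=\{r\}$ refutes (b), and with $D=\{\rho\}$ it refutes (c). ∎

For example, for $\nu>0$ the sequence $r_n=1+n^{-\nu}$ is interchangeable with $r_n\equiv1$ for all problems exactly when $\nu>1/2$.

*Remark 3.2.* Two ranges are not settled here. Theorem 3.2 does not cover the case in which $\sqrt{n_k}/g_k\to0$ but the series in (a) diverges. The conclusion of Corollary 3.3 is false for $\theta\le1/2$, by the argument of Theorem 3.2(b), and we do not know whether it holds for $1/2<\theta\le5/6$.
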